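\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gibbs}{\mathfrak{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{When a Single Convex Potential Samples Gaussian Noise:\\ A Central Limit Theorem for Conjugate Moment Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vesseron, B\'ethune and Cuturi proposed to write a probability measure as $\rho=\nabla w^*\,\sharp\,e^{-w}$, so that one convex potential supplies both the noise and the map of a generative model. For a Gaussian $\rho$ they found a quadratic potential, whose noise has as covariance the cube root of that of $\rho$. We prove that this behavior is universal at large scales. Take any probability measure on $\R^d$ with a positive $C^2$ density near the origin, and let $\rho$ be its dilation by a large factor $\lambda$. Then $\rho$ has a potential, and for \emph{every} potential the noise is within $C\lambda^{-2/3}$, in total variation, of a Gaussian whose width is of order $\lambda^{1/3}$ in all directions. Nothing is assumed about moments, tails or support. The constant depends only on $d$ and on the density near the origin, and the exponent $2/3$ cannot be improved. We also settle a question left open by those authors: for a nondegenerate Gaussian of any mean and covariance, their quadratic is the only potential. Finally, for smooth targets $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ and $0<\alpha\le\beta<\alpha^2$, the potential is unique and their exact fixed-point iteration converges at a dimension-free geometric rate.
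\end{abstract}

\section{Introduction}
Most generative models transform Gaussian noise, chosen before any data is seen. \citet{VBC} suggested letting the data choose the noise. Starting from the moment measures of \citet{CK}, they look for a convex function $w$ such that the gradient of its conjugate $w^*$ sends the law proportional to $e^{-w}$ to the target $\rho$. They call $w$ a \emph{conjugate moment potential} of $\rho$, and the noise a \emph{conjugate Gibbs factor}. They prove that $w$ exists when $\rho$ is absolutely continuous with compact convex support, and they estimate it with a fixed-point scheme named CMFGen.

\textbf{Which noise does the data choose?}
The case for this construction is that its noise resembles the target. The evidence in \citet{VBC} consists of experiments and one calculation: $\N(m,\Sigma)$ has a Gaussian factor with covariance $\Sigma^{1/3}$. They leave open whether a Gaussian has other potentials, and they close by asking whether the learned factor should replace Gaussian noise in other pipelines. To our knowledge, no description of the factor has been published for any general class of non-Gaussian targets.

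\textbf{A heuristic, and what it leaves out.}
Write $\mu$ for the density of the factor. Formally,
\begin{equation}\label{eq:MA}
\det\nabla^2w(x)=\frac{\rho(x)}{\mu(\nabla w(x))},\qquad \mu\propto e^{-w}.
\end{equation}
Suppose that $\rho$ has width $\lambda\gg1$ and that $\mu$ is round, of width $s$. On the bulk of $\mu$, the two sides of \eqref{eq:MA} have sizes $s^{-2d}$ and $(s/\lambda)^d$, which gives $s\approx\lambda^{1/3}$. The right side is then almost constant there. Entire convex functions with constant positive Hessian determinant are quadratic, by the J\"orgens--Calabi--Pogorelov theorem, so one expects a Gaussian. However, $\mu$ is an unknown of the problem. It could be as thin as a needle, or drop abruptly at the points where \eqref{eq:MA} evaluates it. The constants of the classical regularity theory degenerate in both situations, and most of our work goes into excluding them.

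\textbf{Our Contributions.}
\begin{itemize}
\item After the background in \S\ref{sec:background}, we state in \S\ref{sec:clt} a central limit theorem with a rate (Theorem~\ref{thm:clt}). If a measure has a positive $C^2$ density near the origin, all conjugate Gibbs factors of its large dilations are nearly Gaussian and obey the cube-root law. In \S\ref{sec:limit} we give an equation for the limiting Gaussians and show that the rate is optimal.
\item We show in \S\ref{sec:rigidity} that a nondegenerate Gaussian has exactly one potential, at every scale. This follows from Hessian bounds that hold for all potentials of a smooth target whose energy has its Hessian between two positive definite matrices (Theorem~\ref{thm:rigid}).
\item We study the exact CMFGen iteration in \S\ref{sec:cmfgen}. For large dilations of a positive $C^2$ density, one step magnifies translation errors by a factor of order $\lambda^{2/3}$. For the smooth, concentrated log-concave targets of Theorem~\ref{thm:iter}, it converges at a rate that does not depend on $d$.
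\end{itemize}

\section{Background}\label{sec:background}
We write $B_r$ for the open ball of radius $r$ about the origin, $|F|$ for the volume of a set $F$, and $\bar f=f-\min f$. Subscripts, as in $f_v$ and $f_{vv}$, denote derivatives along a vector $v$.

\paragraph{Optimal Transport.}
We use four published results.
\begin{description}
\item[(F1)] \citep{Brenier,McCann} If one of two probability measures on $\R^d$ is absolutely continuous, they have exactly one coupling with cyclically monotone support. It is induced by the gradient of a convex function, the Brenier map, applied to the absolutely continuous measure. Weak limits of cyclically monotone couplings are cyclically monotone.
\item[(F2)] \citep[Corollary~5]{CF} If two probability densities are positive and $C^{k,\theta}_{\rm loc}$ on $\R^d$, with $k\ge0$ and $0<\theta<1$, the Brenier map between them is a $C^{k+1,\theta}_{\rm loc}$ diffeomorphism of $\R^d$.
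\item[(F3)] (\citealp{Caf90,Caf91}; see \citealp[Chapter~4]{Figalli}) Let $B_1\subset\Omega\subset B_d$ be open and convex. Let $\phi\in C(\overline\Omega)$ be convex, with $\phi=1$ on $\partial\Omega$ and $\min\phi=0$. Suppose that $|\partial\phi(F)|=\int_Ff$ for all Borel $F\subset\Omega$, where $0<\sup f\le\Lambda\inf f$. Then $f$, $1/f$ and the $C^{1,\theta}$ norm of $\phi$ on $\{\phi\le3/4\}$ are bounded in terms of $d$ and $\Lambda$, for some $\theta=\theta(d,\Lambda)\in(0,1)$. The $C^{2,\theta}$ norm of $\phi$ on $\{\phi\le1/2\}$ is bounded in terms of $d$, $\Lambda$ and the $C^\theta$ norm of $f$ on $\{\phi\le3/4\}$.
\item[(F4)] (\citealp{Caf00}; see also \citealp{GS}) If $\nabla^2V\preceq\beta I$ and $\nabla^2U\succeq aI\succ0$ in the sense of distributions, the Brenier map from the probability density $e^{-V}$ to the probability density $e^{-U}$ is $\sqrt{\beta/a}$-Lipschitz.
\end{description}

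\paragraph{Moment Measures and their Conjugates.}
For a lower semicontinuous convex $w:\R^d\to(-\infty,\infty]$ with $0<\int e^{-w}<\infty$, let $\Gibbs_w$ be the probability measure proportional to $e^{-w}$. The moment measure problem $\rho=\nabla u\,\sharp\,\Gibbs_u$ has a convex variational formulation \citep{CK,Santambrogio}, and its stability has been studied by \citet{DF}, \citet{MR} and \citet{BR}. Those works do not treat the conjugate problem
\[
\rho=\nabla w^*\,\sharp\,\Gibbs_w .
\]
We call $w$ a \emph{potential} of $\rho$ if $w^*$ is differentiable $\Gibbs_w$-almost everywhere and this identity holds. Equivalently, there are $X\sim\rho$ and $Y\sim\Gibbs_w$ with $Y\in\partial w(X)$ almost surely. Potentials that differ by a constant are identified. We use two results of \citet{VBC}. Their Theorem~1 gives a potential for every absolutely continuous $\rho$ with compact convex support. Their Proposition~2 says that, for $\Sigma\succ0$, the only \emph{quadratic} potential of $\N(m,\Sigma)$ is
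\begin{equation}\label{eq:quad}
w(x)=\tfrac12\ip{\Sigma^{-1/3}(x-z)}{x-z},\qquad z=(I+\Sigma^{1/3})^{-1}m .
\end{equation}

\paragraph{Related Estimates.}
Several ideas in our proofs are borrowed. Lemma~\ref{lem:pog} adapts the interior estimate of \citet{Pogorelov}, with a one-sided weight in the manner of \citet{ChengYau}. The diffusion operator attached to a Brenier map, and its curvature, are studied by \citet{Kolesnikov}. Bounding a monotone map by comparing masses is a standard argument, which we use much as \citet{ColomboFathi} do. That paper and \citet{Gwozdz} also bound Hessians of Brenier potentials for prescribed log-concave targets, under global assumptions on the source. Matrix versions of (F4) are due to \citet{Valdimarsson}, \citet{CP} and \citet{GS}. In our problem the target of $\nabla w$ depends on $w$, and none of its regularity is given in advance.

\section{From Gaussian Targets to Gaussian \emph{Factors}}

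\subsection{A Central Limit Theorem}\label{sec:clt}
Our main result is the following.

\begin{theorem}\label{thm:clt}
For every $d\ge1$ and $M>0$ there are constants $C$ and $\lambda_0$ with the following property. Let $\nu$ be a probability measure on $\R^d$ whose restriction to $B_1$ has a density $e^{-V}$ with $\|V\|_{C^2(B_1)}\le M$. Let $\lambda\ge\lambda_0$, and let $\rho$ be the law of $\lambda\xi$, where $\xi\sim\nu$. Then $\rho$ has a potential. For every potential $w$ of $\rho$ there are a vector $r$ and a symmetric matrix $S$, with $|r|\le C$ and $C^{-1}I\preceq S\preceq CI$, such that
\[
\TV\Big(\Gibbs_w,\ \N\big(\lambda^{1/3}r,\ \lambda^{2/3}S\big)\Big)\le C\lambda^{-2/3},
\qquad
\big\|\lambda^{-2/3}\Cov(\Gibbs_w)-S\big\|\le C\lambda^{-2/3}.
\]
\end{theorem}

Appendix~\ref{app:sketch} outlines the argument, and Appendices~\ref{app:pog} and~\ref{app:clt} give the proof. By rescaling, $B_1$ can be replaced by any neighborhood of the origin. Outside that neighborhood $\nu$ is arbitrary: it may have atoms, many modes, or no finite moment. In particular, the theorem applies to the dilations of any data distribution blurred by Gaussian noise.

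Some assumption near the origin is necessary. On the line, $\frac12(\delta_{-\lambda}+\delta_\lambda)$ has the potential that equals $0$ on $[-\lambda,\lambda]$ and $+\infty$ elsewhere, since its conjugate is $\lambda|y|$. That factor is uniform and has width $\lambda$.

Total variation cannot increase under a map. Theorem~\ref{thm:clt} therefore answers the closing question of \citet{VBC} in this regime: in any pipeline, a draw from the learned factor can be replaced by a draw from a suitable Gaussian, and the law of the output changes by at most $C\lambda^{-2/3}$.

\subsection{The Limiting Gaussian}\label{sec:limit}
The target still affects the mean and covariance of the noise, through a finite system of equations.

\begin{proposition}\label{prop:limit}
Fix $\nu$ as in Theorem~\ref{thm:clt}, and choose any potential for each large $\lambda$.
\begin{enumerate}
\item Let $(r,S)$ be a limit point of the parameters in Theorem~\ref{thm:clt} as $\lambda\to\infty$. Near the origin, the cyclically monotone coupling of $\nu$ and $\N(r,S)$ is given by a $C^1$ map $T$, and
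\[
T(0)=0,\qquad \nabla T(0)=S^{-1}.
\]
\item If $d=1$, the parameters converge. Let $\zeta$ be the standard normal quantile of order $\nu((-\infty,0])$. The limits are
\[
S=\Big(\frac{e^{V(0)-\zeta^2/2}}{\sqrt{2\pi}}\Big)^{2/3},\qquad r=-\zeta\sqrt S .
\]
\item If $d=1$, $\zeta=0$ and $V'(0)\ne0$, there is $c>0$ such that, for large $\lambda$, the factor is at total variation distance at least $c\lambda^{-2/3}$ from every Gaussian.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limit}. For $d\ge2$ we do not claim that the limit point is unique.

\subsection{Rigidity at Every Scale}\label{sec:rigidity}
When the target is Gaussian, no limit is needed.

\begin{theorem}\label{thm:rigid}
Let $\rho=e^{-V}$, with $V$ smooth on $\R^d$ and $\alpha\Sigma^{-1}\preceq\nabla^2V\preceq\beta\Sigma^{-1}$ for some $\Sigma\succ0$ and $0<\alpha\le\beta$. Every potential $w$ of $\rho$ is smooth and satisfies
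\[
(\alpha^2/\beta)^{1/3}\,\Sigma^{-1/3}\preceq\nabla^2w\preceq(\beta^2/\alpha)^{1/3}\,\Sigma^{-1/3}.
\]
In particular, \eqref{eq:quad} is the only potential of $\N(m,\Sigma)$.
\end{theorem}

The last statement is the case $\alpha=\beta=1$, where the bounds force $w$ to be quadratic. If $\nabla^2w$ were known to be bounded, the theorem would follow by iterating the matrix form of (F4). The difficulty is that a general potential comes with no such bound. The proof in Appendix~\ref{app:rigid} starts from polynomial growth and removes it step by step.

\section{Consequences for the CMFGen Iteration}\label{sec:cmfgen}
Suppose that $\rho$ has a positive density on $\R^d$. Let $G_\rho(w)$ be the convex function that vanishes at $0$ and whose gradient sends $\rho$ to $\Gibbs_w$. With exact sampling and exact transport, CMFGen is the iteration
\begin{equation}\label{eq:iter}
w_0=\tfrac12|\cdot|^2,\qquad w_{t+1}=G_\rho(w_t).
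\end{equation}

\paragraph{Widely spread targets.}
If $w$ is a potential, then $G_\rho(w(\cdot-a))=w+\ip a\cdot$ up to a constant. The mean of the corresponding Gibbs measure differs from that of $\Gibbs_w$ by $-\Cov(\Gibbs_w)a+o(|a|)$. Under the assumptions of Theorem~\ref{thm:clt}, and for large $\lambda$, one step therefore turns a small translation error into an error of order $\lambda^{2/3}$ times larger. So the iteration is not a Wasserstein contraction near any of its fixed points.

\paragraph{Concentrated targets.}
In the opposite regime we have an explicit sufficient condition for convergence.

\begin{theorem}\label{thm:iter}
Let $\rho=e^{-V}$, with $V$ smooth on $\R^d$ and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $0<\alpha\le\beta<\alpha^2$. Then $\rho$ has exactly one potential $w$. There are $C$ and $\vartheta<1$, depending only on $\alpha$ and $\beta$, such that the iterates \eqref{eq:iter} satisfy
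\[
|\nabla w_t(x)-\nabla w(x)|\le C\vartheta^t\,\big(|x|+(\E_\rho|X|^2)^{1/2}\big)\qquad\text{for all }x\in\R^d,\ t\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iter}. For $\rho=\N(m,\sigma^2I)$ the condition reads $\sigma<1$, and this threshold cannot be raised. Indeed $\Gibbs_{w_t}=\N(r_t,s_tI)$, where $r_0=0$, $s_0=1$, $s_{t+1}=\sigma/\sqrt{s_t}$ and $r_{t+1}=m-s_{t+1}r_t$. If $\sigma>1$, then $s_t\ge\sqrt\sigma$ for $t\ge1$. Solving the recursion and bounding an alternating sum gives $|r_t|\ge|m|(1-1/s_2)\,s_2\cdots s_t$, which diverges whenever $m\ne0$.

\section{Conclusion}
For a target with a positive $C^2$ density near the origin, enlarging the scale drives every conjugate Gibbs factor toward a Gaussian, and the cube-root law holds as it does in the Gaussian example. For Gaussian targets, that example is the only solution. A factor that carries more of the shape of such data can thus appear only when the scale is not too large. The constants in Theorem~\ref{thm:clt} depend on the dimension, and we have not tracked them, so the theorem makes no prediction for the image experiments of \citet{VBC}. It would be useful to determine this dependence, and to treat targets that are wide in only some directions.

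\begin{thebibliography}{99}\small
\bibitem[Bonnet and Rubinstein(2026)]{BR} G.~Bonnet and Y.~A. Rubinstein. Quantitative stability and numerical resolution of the moment measure problem. arXiv:2604.09914, 2026.
\bibitem[Brenier(1991)]{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.
\bibitem[Caffarelli(1990)]{Caf90} L.~A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.}, 131:135--150, 1990.
\bibitem[Caffarelli(1991)]{Caf91} L.~A. Caffarelli. Some regularity properties of solutions of Monge Amp\`ere equation. \emph{Comm. Pure Appl. Math.}, 44:965--969, 1991.
\bibitem[Caffarelli(2000)]{Caf00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.
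\bibitem[Cheng and Yau(1975)]{ChengYau} S.~Y. Cheng and S.-T. Yau. Differential equations on Riemannian manifolds and their geometric applications. \emph{Comm. Pure Appl. Math.}, 28:333--354, 1975.
\bibitem[Chewi and Pooladian(2023)]{CP} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.
\bibitem[Colombo and Fathi(2019)]{ColomboFathi} M.~Colombo and M.~Fathi. Bounds on optimal transport maps onto log-concave measures. arXiv:1910.09035, 2019.
\bibitem[Cordero-Erausquin and Figalli(2019)]{CF} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621, 2019.
\bibitem[Cordero-Erausquin and Klartag(2015)]{CK} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.}, 268:3834--3866, 2015.
\bibitem[Delalande and Farinelli(2025)]{DF} A.~Delalande and S.~Farinelli. Regularized moment measures. arXiv:2506.13218, 2025.
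\bibitem[Figalli(2017)]{Figalli} A.~Figalli. \emph{The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society, 2017.
\bibitem[Gozlan and Sylvestre(2025)]{GS} N.~Gozlan and M.~Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382, 2025.
\bibitem[Gw\'o\'zd\'z(2026)]{Gwozdz} M.~Gw\'o\'zd\'z. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.
\bibitem[Kolesnikov(2014)]{Kolesnikov} A.~V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.}, 34:1511--1532, 2014.
\bibitem[Machado and Ramos(2025)]{MR} J.~M. Machado and J.~P.~G. Ramos. Quantitative stability for the Brascamp--Lieb inequality and moment measures. arXiv:2511.22636, 2025.
\bibitem[McCann(1995)]{McCann} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.
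\bibitem[Pogorelov(1978)]{Pogorelov} A.~V. Pogorelov. \emph{The Minkowski Multidimensional Problem}. Winston, 1978.
\bibitem[Rockafellar and Wets(1998)]{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Santambrogio(2016)]{Santambrogio} F.~Santambrogio. Dealing with moment measures via entropy and optimal transport. \emph{J. Funct. Anal.}, 271:418--436, 2016.
\bibitem[Valdimarsson(2007)]{Valdimarsson} S.~I. Valdimarsson. On the Hessian of the optimal transport potential. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 6:441--456, 2007.
\bibitem[Vesseron et~al.(2025)]{VBC} N.~Vesseron, L.~B\'ethune and M.~Cuturi. Sample and map from a single convex potential: generation using conjugate moment measures. \emph{NeurIPS}, 2025. arXiv:2503.10576.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Sketch of Proof for Theorem~\ref{thm:clt}}\label{app:sketch}
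One ellipsoid describes both the bulk of the factor $\mu$ and a sublevel set of the transport potential $w$. Comparing masses shows that $w$ cannot be nearly flat on a large copy of this ellipsoid (Lemma~\ref{lem:flat}). This confines the bulk of $\mu$ to the region where the density of $\rho$ is controlled (Lemma~\ref{lem:rough}).

Next we use a Pogorelov estimate, which asks no regularity of $\mu$ beyond log-concavity. It shows that $\mu(\nabla w)$ varies by a bounded factor on a high sublevel set of $w$ (Lemma~\ref{lem:grad}). Caffarelli's interior theory then applies on that set (Lemma~\ref{lem:good}).

These estimates lose powers of one number $\ell$, which measures the logarithms of the eccentricity of $\mu$ and of $\max\mu/\mu(0)$. Equation \eqref{eq:MA} bounds $e^\ell$ by a power of $\ell$, so $\ell$ is bounded (Lemma~\ref{lem:cube}). A Taylor expansion finishes the proof.

\subsection{A One-Sided Pogorelov Estimate}\label{app:pog}
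Let $\psi,U,V$ be smooth on $\R^d$, with $P:=\nabla^2\psi\succ0$ and
\begin{equation}\label{eq:gen}
\log\det\nabla^2\psi=U(\nabla\psi)-V .
\end{equation}
Write $y=\nabla\psi(x)$ and $Lf=\tr(P^{-1}\nabla^2f)-\ip{\nabla U(y)}{\nabla f}$. The definition of $L$ and one differentiation of \eqref{eq:gen} give
\begin{equation}\label{eq:L}
L\psi=d-\ip{\nabla U(y)}{y},\qquad L\psi_v=-V_v,\qquad
L(f\circ\nabla\psi)=\tr\big(P\,\nabla^2f(y)\big)-\ip{\nabla V}{\nabla f(y)} .
\end{equation}
Fix $v\neq0$ and put $g=\psi_{vv}$. At a given point, choose a $P$-orthonormal basis $b_1,\dots,b_d$ with $b_1=v/\sqrt g$, and let $\partial_j$ be the derivative along $b_j$. Differentiating \eqref{eq:gen} twice gives
\[
Lg=\sum_{i,j}(\partial_i\partial_j\psi_v)^2+\ip{\nabla^2U(y)Pv}{Pv}-V_{vv}.
\]
The terms with $i=1$ or $j=1$ add up to $\big((\partial_1g)^2+2\sum_{j\ge2}(\partial_jg)^2\big)/g$. Hence
\begin{equation}\label{eq:logg}
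L\log g\ \ge\ \sum_{j\ge2}(\partial_j\log g)^2+\frac{\ip{\nabla^2U(y)Pv}{Pv}-V_{vv}}{g}.
\end{equation}

\begin{lemma}\label{lem:pog}
In this setting, suppose that $U$ is convex with $U(0)-\inf U\le H$, that $\psi$ attains its minimum, and that $\Omega=\{\bar\psi<h\}$ is bounded. Suppose that $\psi_v\le J/2$, $|V_v|\le m$ and $V_{vv}\le m^2$ on $\Omega$, where $J>0$. Then, with $C_d$ depending only on $d$,
\[
(h-\bar\psi)\,\psi_{vv}\le C_d\,(1+H+hm/J)\,(J-\psi_v)^2\qquad\text{on }\Omega .
\]
\end{lemma}

\begin{proof}
Put $\eta=h-\bar\psi$ and $F=J-\psi_v$. Then $F\ge J/2$ and $F\ge|\psi_v|$. The function $\Theta=\eta g/F^2$ vanishes on $\partial\Omega$, so it has an interior maximum, where we now work.

For $j\ge2$ we have $\partial_j\psi_v=\ip{Pb_j}v=0$, and therefore $\partial_j\log g=-\partial_j\log\eta$. Also $\partial_1\psi_v=\sqrt g$. Convexity of $U$ and \eqref{eq:L} give $L\psi\le d+U(0)-U(y)\le d+H$. Thus
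\[
L\log\eta\ge-\frac{d+H}{\eta}-\frac{\psi_v^2}{g\eta^2}-\sum_{j\ge2}(\partial_j\log\eta)^2,
\qquad
L(-2\log F)=\frac{2g}{F^2}-\frac{2V_v}{F}.
\]
Add these to \eqref{eq:logg}. The sums over $j\ge2$ cancel. Since $L\log\Theta\le0$, multiplying by $\eta\le h$ gives
\[
2\Theta\le d+H+\frac{4hm}{J}+\frac{1+4h^2m^2/J^2}{\Theta}.
\]
This bounds $\max\Theta$ as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Here $c,C>0$ depend only on $d$ and $M$, and $\lambda$ is large in terms of $d$ and $M$. The symbol $\asymp$ denotes a two-sided comparison with such constants, for numbers or for symmetric matrices. Fix any potential $w$; existence is proved at the end.

Let $\mu$ denote $\Gibbs_w$ and also its density. Take $Y\sim\mu$ and $X=\nabla w^*(Y)$. Let $z$ be a minimizer of $w$, and put
\[
\psi(x)=\bar w(\lambda x)/\lambda,\qquad x_0=z/\lambda,\qquad H=\bar w(0),\qquad Z_h=\{\psi<h\}.
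\]
Then $\nabla\psi^*(Y)=X/\lambda$ has law $\nu$. The domain of $\psi$ is convex and has full $\nu$-measure, so $\psi$ is finite on $B_1$. For Borel $F\subset B_1$,
\begin{equation}\label{eq:mass}
\mu(\partial\psi(F))=\nu(F)\asymp|F|.
\end{equation}

The set $K=\{\bar w\le1\}$ is a convex body. By John's theorem there is a symmetric $A\succ0$ such that $K$ contains a translate of $A\overline B_1$ and lies in the concentric translate of $dA\overline B_1$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $A$. We use coordinates in a corresponding orthonormal eigenbasis $e_1,\dots,e_d$. Convexity gives $\{\bar w\le t\}\subset z+t(K-z)$ for $t\ge1$. Consequently
\begin{equation}\label{eq:dens}
\bar w(y)\ge\frac{|A^{-1}(y-z)|}{2d}-1,\qquad \mu(y)\asymp\frac{e^{-\bar w(y)}}{s_1\cdots s_d}.
\end{equation}
Integrating, we obtain for $t\ge0$
\begin{equation}\label{eq:tails}
\mu\{\bar w\ge t\}+\mu\{|A^{-1}(y-z)|\ge t\}\le Ce^{-ct},\qquad \mu\{|y_1|\le t\}\le Ct/s_1 .
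\end{equation}

\subsubsection*{Estimates from monotonicity}

\begin{lemma}\label{lem:cone}
We have $|z|\le Cs_1$, and $|y|\le Cs_1$ for all $y\in\partial\psi(B_{3/4})$. For all $y\in\partial\psi(B_{1/2})$ and $v\ne0$,
\begin{equation}\label{eq:half}
\mu\{y':\ip{y'}v\ge\ip yv-C\}\ge c\,(1+s_1|v|)^{-d},
\end{equation}
and $|y_i-z_i|\le C\sqrt{s_1s_i}$ for each $i$.
\end{lemma}

\begin{proof}
Let $x\in B_{3/4}$ and $y\in\partial\psi(x)$ with $y\ne z$, and put $e=(y-z)/|y-z|$. Take $x'$ in the ball of radius $1/16$ about $x+3e/16$, and $y'\in\partial\psi(x')$. Monotonicity gives
\[
\ip{y'-z}{x'-x}\ge\ip{y-z}{x'-x}\ge|y-z|/8 ,
\]
so $|y'-z|\ge|y-z|/2$. By \eqref{eq:mass} and \eqref{eq:tails}, $c\le Ce^{-c|y-z|/s_1}$, that is, $|y-z|\le Cs_1$. For $y\in\partial\psi(0)$, monotonicity and $0\in\partial\psi(x_0)$ give $\ip yz\le0$. Hence $|z|\le|y-z|\le Cs_1$. This proves the first sentence.

Now let $x\in B_{1/2}$, $y\in\partial\psi(x)$ and $\delta=(1+s_1|v|)^{-1}$. The points $x'=x+\frac18(v/|v|+\delta b)$, with $b\in B_1$, fill a ball of volume $c\delta^d$ inside $B_{3/4}$. For $y'\in\partial\psi(x')$, monotonicity gives $\ip{y'-y}{v}\ge-\delta|v||y'-y|\ge-C$. So \eqref{eq:half} follows from \eqref{eq:mass}.

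Finally, take $v=\pm e_i/s_i$ in \eqref{eq:half} and use \eqref{eq:tails}. This gives $|y_i-z_i|\le Cs_i(1+\log(s_1/s_i))\le C\sqrt{s_1s_i}$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\gamma=(2d+2)^{-d}$. If $\psi\le h$ on an ellipsoid $a+(t/s_1)AB_1$ contained in $B_{1/4}$, then $t\le C(h/s_1)^\gamma$.
\end{lemma}

\begin{proof}
Since $t\le1/4$, we may assume $h\le s_1$. Put $s_{d+1}=0$ and $t_k=ts_k/s_1$. Fix $1\le k\le d$. Write a point of $a+B_{t_k}\subset B_{1/2}$ as $x=a+x'+x''$, where $x'$ is in the span of $e_1,\dots,e_k$ and $x''$ is orthogonal to that span. The point $a+x'$ lies in the ellipsoid, so $0\le\psi(a+x')\le h$. The last bound of Lemma~\ref{lem:cone} then gives
\[
|\psi(x)-\ip z{x''}|\le h+Ct_k\sqrt{s_1s_{k+1}} .
\]
The function inside the absolute value is convex, and its slopes along $e_1$ are those of $\psi$. Hence $|y_1|\le C(h/t_k+\sqrt{s_1s_{k+1}})$ for all $y\in\partial\psi(a+B_{t_k/2})$. By \eqref{eq:mass} and \eqref{eq:tails},
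\[
t_k^d\le C\Big(\frac{h}{s_1t_k}+\sqrt{s_{k+1}/s_1}\Big).
\]
Multiply by $t_k$ and use $t_k\le\sqrt t$. This gives $t_k^{d+1}\le C(h/s_1+\sqrt{t_{k+1}})$. Since $t_{d+1}=0$, downward induction on $k$ gives the claim for $t_1=t$.
\end{proof}

\begin{lemma}\label{lem:rough}
We have $s_1\le C\lambda^{1-\gamma}$ and $H\le C\log\lambda$. In particular, $|x_0|\le C\lambda^{-\gamma}$.
\end{lemma}

\begin{proof}
Since $Y\in\partial w(X)$,
\[
\bar w(Y)\ge\bar w(X)+\ip Y{Y-X}\ge\bar w(X)+\tfrac12|Y|^2-\tfrac12|X|^2 .
\]
Let $0<\delta\le1/2$. By \eqref{eq:mass} and \eqref{eq:tails}, the event $\{|X|\le\delta\lambda,\ \bar w(Y)\le C\log(1/\delta)\}$ has probability at least $c\delta^d$. On this event,
\begin{equation}\label{eq:event}
\bar w(X)+\tfrac12|Y|^2\le C\log(1/\delta)+\tfrac12\delta^2\lambda^2 .
\end{equation}
We use three values of $\delta$.

With $\delta=1/2$ we get $\mu(B_{C\lambda})\ge c$. So $s_1\le C\lambda$ by \eqref{eq:tails}, and $K\subset B_{C\lambda}$ by Lemma~\ref{lem:cone}.

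Next let $\delta$ be a small constant. For large $\lambda$, the event provides a point $y$ with $|y|\le2\delta\lambda$ and $\bar w(y)\le C\log(1/\delta)$. The set $(1-\delta)y+\delta K$ lies in $B_{C\delta\lambda}$, with $C$ independent of $\delta$. Fix $\delta$ so that it lies in $B_{\lambda/4}$. This set contains a translate of $\delta AB_1$, and $\bar w\le C$ on it by convexity. Apply Lemma~\ref{lem:flat} with $t=\delta s_1/\lambda$ and $h=C/\lambda$. We obtain $s_1/\lambda\le C(\lambda s_1)^{-\gamma}$, and hence $s_1\le C\lambda^{1-\gamma}$.

With $\delta=\lambda^{-2}$, \eqref{eq:event} provides a point $x$ with $|x|\le1/\lambda$ and $\bar w(x)\le C\log\lambda$. By Lemma~\ref{lem:cone}, $w$ is $Cs_1$-Lipschitz on $B_{3\lambda/4}$. Therefore $H\le C\log\lambda$.
\end{proof}

\subsubsection*{A sublevel set on which the equation is nondegenerate}
Let $Q=\{w\le w(0)+1\}$, a convex body with $0$ in its interior. Let $\tau$ be the distance from $0$ to $\partial Q$. Define
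\begin{equation}\label{eq:h}
h_*=\min_{|x|=1/4}\psi(x),\qquad \kappa=\frac{1+H}{h_*}+\frac1\tau,\qquad J=C_1\log\Big(2+\frac{s_1}\tau\Big),\qquad h=\frac{c_1}{\kappa J^2}.
\end{equation}
Here $C_1\ge2$ is a large constant and $c_1\le1/2$ is a small one. Both are fixed in the next proof.

By \eqref{eq:dens} and Lemma~\ref{lem:rough}, $h_*\ge c/s_1\ge c\lambda^{\gamma-1}$. The Lipschitz bound on $w$ gives $\tau\ge c\lambda^{\gamma-1}$. So $\kappa\le C\lambda^{1-\gamma}\log\lambda$ and $J\le C\log\lambda$. For large $\lambda$ it follows that
\begin{equation}\label{eq:high}
\lambda h\ge c\lambda^\gamma/\log^3\lambda\ge4(1+H),\qquad h\le h_*/2,\qquad \overline{Z_h}\subset B_{1/4}.
\end{equation}

\begin{lemma}\label{lem:grad}
For suitable $C_1$ and $c_1$, we have $\partial\psi(Z_h)\subset\frac12(Q\cap-Q)$.
\end{lemma}

\begin{proof}
Let $v\neq0$ belong to the polar body of $Q$, so that $|v|\le1/\tau$. By the bipolar theorem, it suffices to prove $|\ip yv|\le1/2$ for all $y\in\partial\psi(Z_h)$.

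\emph{A one-sided bound.} If $\ip yv>t\ge1$, then $y/t\notin Q$, and convexity gives $w(y)\ge w(0)+t$. So $\mu\{\ip yv>t\}\le Ce^{-ct}$ by \eqref{eq:tails}. In view of \eqref{eq:half}, we can fix $C_1$ so that $\ip yv\le J/3$ for all $y\in\partial\psi(B_{1/2})$.

\emph{Smoothing.} Let $e^{-V_n}$ and $e^{-U_n}$ be the convolutions of $\nu$ and $\mu$ with $\N(0,I/n)$. Then $V_n\to V$ in $C^2(\overline B_{1/2})$, and $U_n$ is convex. Convolution does not increase the maximum of a density, and $\mu$ is continuous at $0$. Hence $U_n(0)-\inf U_n\le H+1$ for large $n$. By (F2), the Brenier potential $\psi_n$ from $e^{-V_n}$ to $e^{-U_n}$ is smooth and solves \eqref{eq:gen}.

The first argument of Lemma~\ref{lem:cone} bounds $\nabla\psi_n$ on $B_{3/4}$, uniformly in $n$. By (F1), the couplings converge to the law of $(X/\lambda,Y)$. So every locally uniform limit of $\psi_n-\psi_n(x_0)$ on $B_{3/4}$ has gradient $\nabla\psi$ almost everywhere, and therefore equals $\psi$. Since $h_*>0$, for large $n$ the function $\psi_n$ attains its minimum in $B_{1/4}$, and $\bar\psi_n\to\psi$ locally uniformly on $B_{3/4}$. For large $n$ we also have $\{\bar\psi_n<h_*/2\}\subset B_{1/4}$, and $(\psi_n)_v\le J/2$ on $B_{1/4}$.

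\emph{A two-sided bound.} Apply Lemma~\ref{lem:pog} at height $h_*/2$, with $m=C|v|$. It gives
\[
(\psi_n)_{vv}\le C\kappa\,\big(J-(\psi_n)_v\big)^2\qquad\text{on }\{\bar\psi_n\le h_*/4\}.
\]
Take $x$ in this set, and let $p=\min(|(\psi_n)_v(x)|,J)$. Follow the line $x+\R v$ downhill to the minimum of $\psi_n$ on that line. On the final stretch, where $|(\psi_n)_v|$ falls from $p$ to $0$, we have $(\psi_n)_{vv}\le C\kappa J^2$. So $\psi_n$ drops by at least $cp^2/(\kappa J^2)$. The drop is at most $\bar\psi_n(x)$, and thus $p\le CJ\sqrt{\kappa\bar\psi_n(x)}$.

Let $n\to\infty$ at a point $x\in Z_h$ where $\psi$ is differentiable. For small $c_1$ we obtain $\min(|\psi_v(x)|,J)\le C\sqrt{c_1}\le1/2$. Since $J\ge1$, this means $|\psi_v(x)|\le1/2$. Every subgradient is a convex combination of limits of gradients, so the bound holds on all of $\partial\psi(Z_h)$.
\end{proof}

\begin{lemma}\label{lem:good}
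On $Z_{h/2}$ the function $\psi$ is $C^{2,\theta}$ and $\nabla^2\psi\asymp\lambda A^{-2}$. Moreover,
\begin{equation}\label{eq:vol}
\tau\ge\frac{c\,s_d}{\sqrt{1+H}},\qquad e^H\asymp\prod_{i=1}^d\frac{\lambda}{s_i^3}.
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $|w-w(0)|\le1$ on $Q\cap-Q$. By Lemma~\ref{lem:grad}, $\mu\asymp\mu(0)$ on $\partial\psi(Z_h)$. For Borel $F\subset Z_h$ we therefore have
\begin{equation}\label{eq:alex}
|\partial\psi(F)|=\E\Big[\frac{\mathbf 1_F(X/\lambda)}{\mu(Y)}\Big]=\int_F\frac{e^{-V}}{\mu(\nabla\psi)},
\end{equation}
and the last integrand is comparable to the constant $1/\mu(0)$.

By John's theorem, write $Z_h=a+R\Omega$ with $R$ linear and $B_1\subset\Omega\subset B_d$. Note that $\|R\|\le1$. By \eqref{eq:alex}, the function $\phi(x)=\psi(a+Rx)/h$ meets the assumptions of (F3) with $\Lambda\le C$. Its right side $f$ satisfies
\[
\log f(x)=\tilde w(\nabla\phi(x))-V(a+Rx)+\text{const},\qquad \tilde w(p):=w(hR^{-\top}p).
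\]
Let $Q'=h^{-1}R^\top(Q\cap-Q)$. Then $\frac12Q'\supset\partial\phi(\Omega)\supset B_{1/(2d)}$, so $\frac12Q'+B_{1/(2d)}\subset Q'$. The convex function $\tilde w$ has oscillation at most $2$ on $Q'$, so it is $4d$-Lipschitz on $\frac12Q'$. The $C^{1,\theta}$ bound in (F3) therefore bounds $f$ in $C^\theta$ on $\{\phi\le3/4\}$. The second part of (F3), together with $f\asymp1$, now gives
\begin{equation}\label{eq:c2a}
\|\phi\|_{C^{2,\theta}}\le C\quad\text{and}\quad\nabla^2\phi\asymp I\qquad\text{on }\{\phi\le1/2\}.
\end{equation}

Thus $\nabla^2\psi\asymp P_0:=\nabla^2\psi(x_0)$ on $Z_{h/2}$. By \eqref{eq:high}, this set contains $K/\lambda$ and $Q/\lambda$. So $K/\lambda-x_0$ lies between constant multiples of the ellipsoid $\{\ip{P_0x}x\le1/\lambda\}$. By the definition of $A$, this forces $P_0\asymp\lambda A^{-2}$.

On $Q$ we now have $\nabla^2w\asymp A^{-2}$, hence $|A\nabla w|^2\le C\bar w\le C(1+H)$. This bounds $|\nabla w|$ on $Q$ by $C\sqrt{1+H}/s_d$, which gives the estimate on $\tau$. Finally, \eqref{eq:alex} at $x_0$ and \eqref{eq:dens} give $\det P_0=e^{-V(x_0)}/\mu(0)\asymp e^Hs_1\cdots s_d$. Since $\det P_0\asymp\prod_i\lambda/s_i^2$, the last claim follows.
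\end{proof}

\subsubsection*{The cube-root law}

\begin{lemma}\label{lem:cube}
We have $H\le C$, $h\asymp\lambda^{1/3}$, and $s_i\asymp\lambda^{1/3}$ for every $i$.
\end{lemma}

\begin{proof}
Put $\ell=2+H+\log(s_1/s_d)$. Inserting the bound on $\tau$ from \eqref{eq:vol} into \eqref{eq:h} gives $J\le C\ell$ and
\begin{equation}\label{eq:hlow}
h\ge c\,\ell^{-3}\min(h_*,s_d).
\end{equation}
By Lemma~\ref{lem:good}, there is a constant $c_2$ such that
\begin{equation}\label{eq:shape}
x_0+c_2\sqrt{h/\lambda}\,A\overline B_1\ \subset\ Z_{h/2}\ \subset\ x_0+C\sqrt{h/\lambda}\,A\overline B_1 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\lambda\le C\ell^Cs_d^3\qquad\text{and}\qquad s_d\le C\ell^Ch .
\end{equation}

\emph{Case $h_*\ge s_d$.} The second inequality is \eqref{eq:hlow}. At the point $x_0+c_2s_d\sqrt{h/\lambda}\,e_d$, Lemma~\ref{lem:good} gives $\psi_{e_d}\ge c\sqrt{h\lambda}/s_d$. The gradient at this point belongs to $Q$ by Lemma~\ref{lem:grad}, and so does $0$. By \eqref{eq:dens}, the width of $Q$ along $e_d$ is at most $C\ell s_d$. Hence $h\lambda\le C\ell^2s_d^4$, and \eqref{eq:hlow} gives the first inequality.

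\emph{Case $h_*<s_d$.} Some point $x$ has $\psi(x)=h_*$ and $|x-x_0|\ge1/8$. By convexity, $x_0+\frac{h}{4h_*}(x-x_0)\in Z_{h/2}$. Put $t=c_2s_1\sqrt{h/\lambda}$. The outer inclusion in \eqref{eq:shape} and \eqref{eq:hlow} give $t\ge ch/h_*\ge c\ell^{-3}$. The inner inclusion and Lemma~\ref{lem:flat} then give $s_1\le C\ell^Ch$, which implies the second inequality. Since $h\le h_*<s_d$, we also get $\lambda=c_2^2s_1^2h/t^2\le C\ell^Cs_d^3$.

This proves \eqref{eq:claim}. Combining it with \eqref{eq:vol},
\[
e^{\ell-2}\le e^H\Big(\frac{s_1}{s_d}\Big)^3\le C\Big(\frac{\lambda}{s_d^3}\Big)^d\le C\ell^C .
\]
Therefore $\ell\le C$. Now \eqref{eq:vol} gives $s_i\asymp\lambda^{1/3}$, and \eqref{eq:claim} gives $h\ge c\lambda^{1/3}$. Finally, $h\le h_*\le Cs_1$ by Lemma~\ref{lem:cone}.
\end{proof}

\subsubsection*{The Gaussian approximation}
Put $\varepsilon=\lambda^{-2/3}$ and $u=\lambda^{-1/3}\psi$, and define
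\[
W(y)=\bar w(\lambda^{1/3}y)=\varepsilon^{-2}u(\varepsilon y),\qquad r=\lambda^{-1/3}z,\qquad S=\nabla^2u(x_0)^{-1}.
\]
By Lemma~\ref{lem:cube} and \eqref{eq:shape}, $Z_{h/2}$ contains a ball $x_0+B_c$, and $\|R^{-1}\|\le C$. So \eqref{eq:c2a} bounds $u$ in $C^{2,\theta}$ on this ball, with $\nabla^2u\asymp I$. In particular $S\asymp I$. Also $|r|\le C$ by Lemma~\ref{lem:cone}, and $\nabla^2W\asymp I$ on $r+B_{c/\varepsilon}$.

By \eqref{eq:alex}, on $x_0+B_c$ we have
\begin{equation}\label{eq:u}
\log\det\nabla^2u=W(\nabla u)-V+\text{const}.
\end{equation}
The right side is bounded in $C^{1,\theta}$. Interior Schauder estimates, applied to difference quotients of $u$, bound $u$ in $C^{3,\theta}(x_0+B_{c/2})$.

Let $q(y)=\frac12\ip{S^{-1}(y-r)}{y-r}$, and decrease $c$. For $|y-r|\le c/\varepsilon$, Taylor's formula gives
\[
|W(y)-q(y)|\le C\varepsilon|y-r|^3,\qquad \min(W(y),q(y))\ge c|y-r|^2 .
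\]
Outside this ball, convexity gives $\min(W,q)\ge c'|y-r|/\varepsilon$ for another constant $c'$. Hence
\[
\int(1+|y|^2)\,\big|e^{-W(y)}-e^{-q(y)}\big|\,dy\le C\varepsilon .
\]
Since $\int e^{-q}\asymp1$, normalizing and dilating by $\lambda^{1/3}$ gives both estimates of the theorem.

\subsubsection*{Existence}
If $\nu(B_1)=1$, existence is Theorem~1 of \citet{VBC}. Otherwise, keep $\nu$ on $B_1$ and replace its remaining mass by positive densities on $B_n\setminus B_1$, chosen so that the resulting measures converge weakly to $\nu$. By the same theorem, their dilations have potentials $w_n$.

The estimates above hold uniformly in $n$. So the functions $\bar w_n$ have a common coercive lower bound, by \eqref{eq:dens}, and they are uniformly bounded on a fixed ball. A subsequence epi-converges to a lower semicontinuous convex function $w$. It converges pointwise off the boundary of the domain of $w$, and the graphs of the subdifferentials converge \citep[Theorems 7.6, 7.17 and 12.35]{RW}. By dominated convergence, $\Gibbs_{w_n}\to\Gibbs_w$. Any weak limit of the associated couplings has marginals $\rho$ and $\Gibbs_w$ and is supported in the graph of $\partial w$. So $w$ is a potential of $\rho$. \qed

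\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
We keep the notation above. Any parameters that satisfy the estimates of Theorem~\ref{thm:clt} differ by $o(1)$ from those just constructed, so we work with the latter.

(1) Along a subsequence, the parameters converge to $(r,S)$, and $u$ converges in $C^2$ on a fixed ball about $0$ to a function $u_\infty$. By (F1), the law of $(X/\lambda,Y/\lambda^{1/3})$ converges to the cyclically monotone coupling of $\nu$ and $\N(r,S)$. Over that ball, the limit is carried by the graph of $T=\nabla u_\infty$. Since $x_0\to0$ and $\nabla u(x_0)=0$, we get $T(0)=0$. The definition of $S$ gives $\nabla T(0)=S^{-1}$.

(2) On the line, $T(x)=r+\sqrt S\,\zeta(x)$, where $\zeta(x)$ is the standard normal quantile of order $\nu((-\infty,x])$. We have $\zeta'(0)=\sqrt{2\pi}\,e^{\zeta^2/2-V(0)}$. The equations in (1) thus have exactly the stated solution.

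(3) Differentiating \eqref{eq:u} at $x_0$ gives $u'''/u''=W'(0)u''-V'$ there. Now $r\to0$, so $W'(0)\to0$, and $u'''(x_0)\to k:=-V'(0)/S\ne0$. By the $C^{3,\theta}$ bound, on $[-1,1]$ the function $W$ equals a polynomial of degree at most two, plus $\varepsilon ky^3/6+o(\varepsilon)$.

Suppose that, along a sequence, some Gaussians are within $o(\varepsilon)$ of $\Gibbs_W$ in total variation. They converge to $\N(0,S)$, so their densities and that of $\Gibbs_W$ are bounded below on $[-1,1]$. The logarithms of the densities then differ by $o(\varepsilon)$ in $L^1([-1,1])$. Dividing by $\varepsilon$ shows that $y^3$ is an $L^1$ limit of polynomials of degree at most two, which is false. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Constants may now depend on $w$. The domain of $w$ is convex and has full $\rho$-measure, so $w$ is finite and locally Lipschitz on $\R^d$. Applying (F2) repeatedly shows that $w$ is smooth and that $T=\nabla w$ is a diffeomorphism. Normalize $w$ so that $\int e^{-w}=1$. Then \eqref{eq:gen} holds both for the triple $(\psi,U,V)=(w,w,V)$ and for the triple $(w^*,V,w)$. Let $L$ and $L'$ be the corresponding operators. The last identity in \eqref{eq:L} says that $L(f\circ T)=(L'f)\circ T$.

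\paragraph{Growth of $w$.}
Let $p_-$ and $p_+$ be the lower and upper limits of $\log w(x)/\log|x|$ at infinity. Since $e^{-w}$ is integrable, $p_-\ge1$. As in Lemma~\ref{lem:cone}, monotonicity gives $|T|\ge|T(x)|/2$ on the unit ball about $x+3T(x)/|T(x)|$. That ball has $\rho$-mass at least $e^{-C(1+|x|^2)}$. Therefore, for $p>0$,
\[
w\ge c|\cdot|^p-C\quad\Longrightarrow\quad|T(x)|\le C(1+|x|)^{2/p}.
\]
Integrating gives $p_+\le1+2/p_-\le3$. The same argument for $\nabla w^*$, with the Gaussian tail bound for $\rho$, gives
\[
w\le C(1+|\cdot|)^p\quad\Longrightarrow\quad|\nabla w^*(y)|\le C(1+|y|)^{p/2}\quad\Longrightarrow\quad w\ge c|\cdot|^{1+2/p}-C .
\]
So $p_-\ge1+2/p_+$. Together these inequalities give $p_++2\le p_-p_+\le p_-+2$, and hence $p_-=p_+=2$. It follows that $|T(x)|\le|x|^{1+o(1)}$. With $\omega=\log(e+\bar w)$, we conclude that
\begin{equation}\label{eq:omega}
\omega\circ T\le\tfrac32\,\omega+C .
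\end{equation}

\paragraph{Polynomial Hessian bounds.}
The functions $w$ and $w^*$ grow at least linearly, and their gradients grow at most polynomially. For a point $x$ and a unit vector $v$, apply Lemma~\ref{lem:pog} to $w$ with $h=\bar w(x)+1$ and $J=1+2\sup_\Omega|\nabla w|$. It shows that $\nabla^2w$ grows at most polynomially. We can then apply the lemma in the same way to the triple $(w^*,V,w)$, and $\nabla^2w^*$ grows at most polynomially too.

Put $A=\Sigma^{-1/3}$. Let $\Lambda_\pm(x)$ be the least positive numbers such that
\[
A/\Lambda_-(x)\preceq\nabla^2w(x)\preceq\Lambda_+(x)A,
\]
and set $M_\pm(\delta)=\sup(\log\Lambda_\pm-\delta\omega)$. We have shown that $M_\pm(\delta)$ are finite for large $\delta$.

\paragraph{Removing the growth.}
By \eqref{eq:L}, $Lw=d-\ip{\nabla w(T)}T$, which is nonpositive outside a compact set $\mathcal C$. By concavity of the logarithm, $L\omega\le Lw/(e+\bar w)$. For $0<\eta\le\delta$, the weight $\chi=\delta\omega+\eta\bar w$ therefore satisfies $L\chi\le C\delta\mathbf 1_{\mathcal C}$. Because of the term $\eta\bar w$, both functions $\log\Lambda_\pm-\chi$ attain their maxima.

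Let $x$ maximize $\log\Lambda_+-\chi$. Choose $v$ with $\nabla^2w(x)v=\Lambda_+(x)Av$ and $\ip{Av}v=1$. Then $x$ also maximizes $\log w_{vv}-\chi$. From \eqref{eq:logg} and $\nabla^2V\preceq\beta A^3$ we get
\[
\Big(\frac{\Lambda_+(x)^2}{\Lambda_-(T(x))}-\beta\Big)\ip{A^3v}v\le C\delta\,\Lambda_+(x)\mathbf 1_{\mathcal C}(x).
\]
Since $\Lambda_+$ is bounded on $\mathcal C$, this gives $\Lambda_+(x)^2\le\beta e^{C\delta}\Lambda_-(T(x))$.

Now let $x$ maximize $\log\Lambda_--\chi$, and put $y=T(x)$. Choose $v$ with $\nabla^2w^*(y)v=\Lambda_-(x)A^{-1}v$ and $\ip{A^{-1}v}v=1$. Then $x$ also maximizes $(\log w^*_{vv})\circ T-\chi$. From \eqref{eq:logg} for $L'$ and $\nabla^2V\succeq\alpha A^3$ we get
\[
\big(\alpha\Lambda_-(x)^2-\Lambda_+(y)\big)\ip{Av}v\le C\delta\,\Lambda_-(x)\mathbf 1_{\mathcal C}(x).
\]
By compactness of $\mathcal C$ again, $\Lambda_-(x)^2\le\alpha^{-1}e^{C\delta}\Lambda_+(T(x))$.

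By \eqref{eq:omega}, $\frac12\log\Lambda_\mp\circ T\le\frac12M_\mp(4\delta/3)+\delta\omega+C\delta$. Insert this at the two maximum points, and let $\eta\to0$. For every $\delta>0$ we obtain
\[
M_+(\delta)\le\tfrac12\log\beta+\tfrac12M_-(4\delta/3)+C\delta,\qquad
M_-(\delta)\le-\tfrac12\log\alpha+\tfrac12M_+(4\delta/3)+C\delta .
\]
Finiteness thus passes from $4\delta/3$ to $\delta$, so $M_\pm(\delta)<\infty$ for all $\delta>0$. Since $M_\pm$ are nonincreasing, we may replace $4\delta/3$ by $\delta$ on the right and solve:
\[
M_+(\delta)\le\tfrac13\log(\beta^2/\alpha)+C\delta,\qquad M_-(\delta)\le\tfrac13\log(\beta/\alpha^2)+C\delta .
\]
Letting $\delta\to0$ at each fixed point of $\R^d$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:iter}}\label{app:iter}
Here $c$ and $C$ depend only on $\alpha$ and $\beta$. Put
\[
a=(\alpha^2/\beta)^{1/3}>1,\qquad b=(\beta^2/\alpha)^{1/3}<\alpha,\qquad m^2=\E_\rho|X|^2 .
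\]
Integration by parts gives $d=\E\ip X{\nabla V(X)}\le m(\E\Delta V(X))^{1/2}$, so $d\le\beta m^2$.

\paragraph{Bounds on the iterates, and existence.}
By (F2) the iterates are smooth. Applying (F4) to each Brenier map and to its inverse gives $a_tI\preceq\nabla^2w_t\preceq b_tI$, where
\[
a_0=b_0=1,\qquad a_{t+1}=\sqrt{\alpha/b_t},\qquad b_{t+1}=\sqrt{\beta/a_t}.
\]
Taking logarithms shows that $(a_t,b_t)\to(a,b)$. Let $g_t=|\nabla w_t(0)|$. The minimizer of $w_t$ has norm at most $g_t/a_t$. By integration by parts, it is within $\sqrt{d/a_t}$ of the mean of $\Gibbs_{w_t}$, which equals $\E\nabla w_{t+1}(X)$. Hence
\begin{equation}\label{eq:g}
g_{t+1}\le g_t/a_t+\sqrt{d/a_t}+b_{t+1}m .
\end{equation}
Since $a>1$, it follows that $g_t\le Cm$ for all $t$.

The same estimates show that, for a suitable $C$, the map $G_\rho$ preserves the set of functions $f$ with $f(0)=0$, $|\nabla f(0)|\le Cm$ and $aI\preceq\nabla^2f\preceq bI$. This set is convex, and compact for locally uniform convergence. By (F1), $G_\rho$ is continuous on it. The Schauder--Tychonoff theorem gives a potential $w$ in this set, and $w$ is smooth by (F2).

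\paragraph{An inequality for the Fenchel--Young gap.}
Define
\[
\Phi_t(x)=w(x)+w^*(\nabla w_t(x))-\ip x{\nabla w_t(x)} .
\]
The Hessian bounds on $w$ give $\frac1{2b}|\nabla w_t-\nabla w|^2\le\Phi_t\le\frac1{2a}|\nabla w_t-\nabla w|^2$.

Let $L$ be the operator of Appendix~\ref{app:pog} for $\psi=w_{t+1}$ and $U=w_t+\text{const}$. At a point $x$, write $P=\nabla^2w_{t+1}(x)$, $y=\nabla w_{t+1}(x)$, $x'=\nabla w^*(y)$ and $y'=\nabla w(x)$. By \eqref{eq:L} and the product rule,
\begin{align*}
L\Phi_{t+1}(x)={}&\tr\big(P^{-1}\nabla^2w(x)\big)+\tr\big(P\,\nabla^2w(x')^{-1}\big)-2d\\
&-\ip{\nabla w_t(y)}{y'-y}-\ip{\nabla V(x)}{x'-x}.
\end{align*}
A matrix $N$ with positive eigenvalues satisfies $\tr N-d\ge\log\det N$. So the first line is at least $\log\det\nabla^2w(x)-\log\det\nabla^2w(x')$. By \eqref{eq:MA}, this equals $w(y')-w(y)+V(x')-V(x)$. Therefore
\[
L\Phi_{t+1}(x)\ge\big[V(x')-V(x)-\ip{\nabla V(x)}{x'-x}\big]+\big[w(y')-w(y)-\ip{\nabla w_t(y)}{y'-y}\big].
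\]
The first bracket is at least $\frac\alpha2|x-x'|^2$, while
\[
\Phi_{t+1}(x)=w(x)-w(x')-\ip{\nabla w(x')}{x-x'}\le\tfrac b2|x-x'|^2 .
\]
The second bracket is at least $-\Phi_t(y)$, by the definition of $w^*$. We conclude that
\begin{equation}\label{eq:gap}
L\Phi_{t+1}(x)\ge\frac\alpha b\,\Phi_{t+1}(x)-\Phi_t(y).
\end{equation}
This is a nonlinear counterpart of the Bochner inequality of \citet{Kolesnikov}.

\paragraph{Contraction.}
The bounds on the iterates give $\bar w_t(y)\le C(|y|^2+m^2)$ and $\ip y{\nabla w_t(y)}\ge\bar w_t(y)-\bar w_t(0)+\frac{a_t}2|y|^2$. So there is $c_0>0$, depending only on $\alpha$ and $\beta$, such that
\begin{equation}\label{eq:lyap}
L\bar w_{t+1}(x)=d-\ip y{\nabla w_t(y)}\le Cm^2-(1+c_0)\bar w_t(y).
\end{equation}
We prove by induction that $\Phi_t\le k_t+\epsilon_t\bar w_t$ for suitable numbers $k_t$ and $\epsilon_t$. At $t=0$ this holds with $k_0=Cm^2$ and $\epsilon_0=C$. Put $\epsilon_{t+1}=\epsilon_t/(1+c_0)$ and $F=\Phi_{t+1}-\epsilon_{t+1}\bar w_{t+1}$. By \eqref{eq:gap} and \eqref{eq:lyap},
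\[
LF\ge\frac\alpha bF-k_t-C\epsilon_tm^2 .
\]
The function $L(\bar w_{t+1}^2)=2\bar w_{t+1}L\bar w_{t+1}+2\ip{P^{-1}y}y$ is bounded above, because its first term tends to $-\infty$ like $-|x|^4$ and its second grows quadratically. Since $F$ grows at most quadratically, $F-\eta\bar w_{t+1}^2$ attains its maximum for each $\eta>0$. Evaluating $L$ there and letting $\eta\to0$ gives
\[
F\le k_{t+1}:=\frac b\alpha\,\big(k_t+C\epsilon_tm^2\big).
\]
As $b<\alpha$, both $\epsilon_t$ and $k_t/m^2$ decay geometrically, with constants that depend only on $\alpha$ and $\beta$. This proves the convergence estimate.

Finally, let $\tilde w$ be any potential of $\rho$. Theorem~\ref{thm:rigid} gives $aI\preceq\nabla^2\tilde w\preceq bI$, and \eqref{eq:g} then gives $|\nabla\tilde w(0)|\le Cm$. The argument above therefore applies to the constant sequence $w_t=\tilde w$, and it yields $\nabla\tilde w=\nabla w$. \qed

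\end{document}
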